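# Approximation Ratios Below $f$ for the Covering 0–1 Integer Program with Submodular Cost, and Matching Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider covering 0–1 integer programs with $m$ constraints, at most $f\ge2$ non-zero entries per constraint, and a monotone submodular cost given by a value oracle. The best known general ratio for this problem is $f$. We show that if $\ln(fm)=o(\ln T)$ and $\ln T=o(m/f)$, then the best ratio of a randomized algorithm making $T$ queries is
$$f-(1+o(1))\,f\sqrt{2(f-1)\ln T/m}.$$
This ratio is attained in time $T$ times a polynomial. For fixed $f$, we also find the exact exponential growth rate of the number of queries needed for any fixed ratio in $(f-1,f)$, and for any fixed ratio in $(1,f)$ under set cover constraints. Finally, we give a deterministic polynomial-time algorithm with ratio $f-\Omega(f\sqrt{\ln m/m})$. For submodular vertex cover on $n$ vertices, the best polynomial-time ratio in the value oracle model is $2-\Theta(\sqrt{\ln n/n})$.

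**Key words:** *approximation algorithms, covering integer program, submodular function, query complexity*

**Mathematics Subject Classification:** *90C27, 68W25, 68W20*

## 1 Introduction

Let $M=\{1,\dots,m\}$ and $N=\{1,\dots,n\}$. The covering 0–1 integer program with submodular cost (SCIP) is

$$\text{SCIP}\left|\begin{array}{ll}\min & g(S)\\ \text{s.t.} & \sum_{j\in S}u_{ij}\ge d_i,\quad \forall i\in M,\\ & S\subseteq N.\end{array}\right.\tag{1.1}$$

Here $u_{ij}\ge0$, $d_i>0$, and each row has at most $f$ non-zero entries. The function $g$ is non-decreasing and submodular, with $g(\emptyset)=0$. An algorithm learns $g$ only by querying its values. When $g$ is linear, (1.1) is the usual covering 0–1 integer program (CIP).

Carr et al. (2000) and Fujito (2004) obtain the ratio $f$ for CIP. Takazawa, Mizuno and Kitahara (2019) go strictly below it, to $f-(f-1)/m$. We call the difference between $f$ and the ratio the *saving*. For linear costs, much larger savings are known for vertex cover and for set cover with fixed $f$ (Halperin 2002; Karakostas 2009). A ratio of $O(\log m)$ is also available; see Chekuri and Quanrud (2019).

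The ratio $f$ extends to submodular costs. This is shown by Goel et al. (2009) for vertex cover, by Iwata and Nagano (2009) for set cover, and by Koufogiannakis and Young (2013) for general covering constraints. Kamiyama (2018) refines the bound, but his ratio equals $f$ as soon as two rows have $f$ non-zero entries. Goel et al. and Iwata and Nagano also prove that a constant saving for vertex cover requires exponentially many queries. As far as we know, no positive saving has been proved for SCIP in general. This paper determines how large the saving can be; see Table 1.

Table 1: Approximation ratios near $f$ (polynomial time unless stated otherwise)

| Problem | Cost | Approximation ratios |
|---|---|---|
| CIP | linear | $f-\frac{f-1}{m}$ (Takazawa et al. 2019) |
| Vertex cover | linear | $2-\Omega(1/\sqrt{\ln n})$ (Karakostas 2009) |
| SCIP | submodular | $f$ (Koufogiannakis and Young 2013) |
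| SCIP | submodular | $f-\Omega(f\sqrt{\ln m/m})$, deterministic (**this paper**) |
| SCIP, $f\le m/\ln m$ | submodular | $f-\Theta(f\sqrt{f\ln m/m})$, randomized and optimal (**this paper**) |
| SCIP, $T$ queries, $\ln(fm)\ll\ln T\ll m/f$ | submodular | $f-(1+o(1))f\sqrt{2(f-1)\ln T/m}$, randomized and optimal (**this paper**) |
| Vertex cover | submodular | $2-\Theta(\sqrt{\ln n/n})$, deterministic and optimal (**this paper**) |

### Contribution

For $1<\alpha\le f$, define the relative entropy
$$K=K(\alpha)=\frac1\alpha\ln\frac{1/\alpha}{1/f}+\Big(1-\frac1\alpha\Big)\ln\frac{1-1/\alpha}{1-1/f}.\tag{1.2}$$
We prove that any ratio below $\alpha$ requires at least $\frac12e^{mK}-1$ queries. We then give an algorithm that matches the exponent $mK$ up to a factor $1+o(1)$, apart from a polynomial overhead, in three cases:

- $f$ is fixed and $\alpha$ is a constant in $(f-1,f)$;
- $f$ is fixed, $\alpha$ is a constant in $(1,f)$, and the rows are set cover constraints;
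- $f$ is arbitrary and $\alpha/f\to1$.

The precise statements are Theorem 5.2 and Corollary 5.3. They need no complexity assumption. We do not determine the exact exponent for general rows with fixed $f$ and $\alpha<f-1$, and we make no optimality claim for linear costs.

The algorithm repeats a randomized greedy procedure and keeps the best result. The procedure goes back to Pitt (1985), who picks an element with probability inversely proportional to its cost. Koufogiannakis and Young extend this idea to marginal costs. Kulik and Shachnai (2020) repeat randomized branching to improve the ratio at a price measured by relative entropy, for problems with unit costs. With a submodular cost, the marginal costs are unequal and depend on earlier random choices. Our main step is to find sampling rules for which unequal costs are no worse than equal ones. For a set cover row, the rule is to raise the costs to a specific power.

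Section 4 gives a deterministic algorithm, whose saving has the optimal order for every fixed $f$. Like the algorithm of Takazawa et al., it calls a primal–dual method polynomially many times. Its calls differ in the starting dual vector, rather than in which variables are fixed.

### Notation and Assumption

We assume that $f\ge2$ and that (1.1) is feasible. Let $S^*$ be an optimal solution and $OPT=g(S^*)$. Let $N_i=\{j\mid u_{ij}>0\}$. If $S$ violates row $i$, then $S^*$ meets $N_i\setminus S$. Row $i$ is a *clause*, or set cover constraint, if every single element of $N_i$ satisfies it. For a vector $w$, write $w(X)=\sum_{j\in X}w_j$. The symbol $\nu$ stands for either $m$ or $n$; our upper bounds hold for both choices.

A *randomized $\alpha$-approximation algorithm* returns, on every instance and with probability at least $1/2$, a feasible set of cost at most $\alpha\,OPT$. Running times are stated separately.

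Let $\eta=1-\alpha/f$, so that $1/\alpha-1/f=\eta/\alpha$. As a function of $x=1/\alpha$, the expression (1.2) and its derivative vanish at $x=1/f$, and its second derivative is $1/(x(1-x))$. Taylor's theorem gives
$$K\ge\frac{\eta^2}{2f},\qquad K=(1+o(1))\frac{\eta^2}{2(f-1)}\ \text{ as }\eta\to0,\text{ uniformly in }f.\tag{1.3}$$

## 2 Main Algorithm

The main algorithm uses a randomized greedy subroutine RG, which is described in Section 3. We proceed in three steps.

1. We state that someone who knows $S^*$ can steer RG to ratio about $\alpha$ by a small change of its distribution (Lemma 2.1).
2. We deduce a lower bound on the probability that RG reaches this ratio unaided.
3. We repeat RG and count the repetitions.

Fix $1<\alpha<f$ and $0<\gamma\le1$, and set
$$t=\frac{f-1}{\alpha-1},\qquad \tau=\frac f\alpha\cdot\frac{\ln t}{t-1},\qquad \Gamma=2f\nu^2,\qquad R=f^2\,t\,\Gamma^{|\tau-1|}.\tag{2.1}$$
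RG uses one of two sampling rules. Each has a range of validity and a constant $\kappa$.

- **Rule A** requires that $\alpha\ge f-1$ or that every row is a clause. Its constant is $\kappa=(1+\gamma)R^\gamma K$.
- **Rule B** requires that $\alpha\ge2f/3$. Its constant is
$$\kappa=(1+\gamma)\,\theta^4\,\frac{\eta^2}{2f},\qquad\text{where}\quad\theta=\frac{\alpha}{(\alpha-1)(1-3\eta/2)}\le8.$$

A *run* of RG is the sequence of elements that it chooses. Let $P$ be the distribution of the run and let $S$ be the output.

**Lemma 2.1.** *Under either rule, RG outputs a feasible set after at most $f^2\nu$ queries. There is a distribution $Q$ on runs, with density $L$ with respect to $P$, such that*

*(a)* $\mathbb E_Q[g(S)]\le\big(\alpha+\frac1{2\nu}\big)OPT$,

*(b)* $\mathbb E_P[L^{1+\gamma}]\le e^{\gamma\nu\kappa}$.

The distribution $Q$ depends on $S^*$ and is used only in the analysis.

**Lemma 2.2.** *Let $E$ be the event $g(S)\le(\alpha+1/\nu)OPT$. Then*
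$$P(E)\ge(3f\nu)^{-1-1/\gamma}e^{-\nu\kappa}.$$

*Proof.* By (a) and Markov's inequality, $Q(E)\ge1/(2\nu\alpha+2)\ge1/(3f\nu)$. This also holds when $OPT=0$, since then $Q(E)=1$. By Hölder's inequality and (b),
$$Q(E)=\mathbb E_P[L\mathbf 1_E]\le\big(e^{\nu\kappa}P(E)\big)^{\gamma/(1+\gamma)}.$$
Combining the two bounds proves the lemma. □

**The main algorithm**

**Input:** An instance of SCIP, the parameters $\alpha$ and $\gamma$, and a valid rule.

**Step 0:** Set $J=\lceil(3f\nu)^{1+1/\gamma}e^{\nu\kappa}\rceil$.

**Step 1:** Execute RG independently $J$ times.

**Step 2:** Output the cheapest set found.

By Lemma 2.2, the output costs at most $(\alpha+1/\nu)OPT$ with probability at least $1-1/e$. The margin over $1/2$ lets us compute the sampling probabilities to only $O(\log(nJ))$ bits. Hence the running time is $J$ times a polynomial in the input size and $\log J$.

**Theorem 2.3.** *Fix $f$ and $\delta\in(0,1)$. Let $1+\delta\le\alpha<f$, and suppose that $\alpha\ge f-1$ or that every row is a clause. With Rule A and a suitable $\gamma$, the main algorithm is a randomized $(\alpha+1/\nu)$-approximation algorithm with*
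$$J\le(2\nu)^{O(1)}e^{(1+\delta)\nu K}.$$
*The implied constant depends only on $f$ and $\delta$.*

*Proof.* Take $\gamma=\delta/(4\ln(eR))$. Then $(1+\gamma)R^\gamma\le e^{\delta/4}\le1+\delta/2$, so $\kappa\le(1+\delta/2)K$.

As a function of $\alpha$, the number $\tau$ extends smoothly to $[1+\delta,f]$ and equals $1$ at $\alpha=f$. Thus $|\tau-1|=O(\eta)=O(\sqrt K)$ by (1.3). Since $t\le f/\delta$, we have $\ln(eR)=O(1+\sqrt K\ln(2\nu))$. Therefore, for a constant $C_0$,
$$(1+1/\gamma)\ln(3f\nu)\le C_0\ln(2\nu)+C_0\sqrt K\ln^2(2\nu).$$
The last term is at most
$$\frac{\delta\nu K}{2}+\frac{C_0^2\ln^4(2\nu)}{2\delta\nu}=\frac{\delta\nu K}2+O(1).$$
The bound on $J$ follows. □

Rule B handles general rows when $f$ grows with the instance.

**Theorem 2.4.** *Let $2f/3\le\alpha<f$ and $0<\gamma\le1$. With Rule B, the main algorithm is a randomized $(\alpha+1/\nu)$-approximation algorithm with*
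$$J\le2(3f\nu)^{1+1/\gamma}e^{(1+\gamma)\theta^4\nu K}.$$
*If $f\le m/\ln m$, suitable parameters give the ratio $f-\Omega(f\sqrt{f\ln m/m})$ in polynomial time.*

*Proof.* The first statement follows from $\eta^2/(2f)\le K$. For the second, take $\nu=m$, $\gamma=1$ and $\eta=\frac1{64}\sqrt{f\ln m/m}$. Then $m\kappa\le\ln m$, so $J$ is polynomial. The ratio is $f-\eta f+1/m$, and $1/m=o(\eta f)$. □

## 3 Algorithm RG and Proof of Lemma 2.1

**Algorithm RG**

**Input:** An instance of SCIP, the parameter $\alpha$, and a valid rule.

**Step 0:** Set $S=\emptyset$.

**Step 1:** If $S$ is feasible, output it and stop. Otherwise let $i$ be the first violated row. Set $C=N_i\setminus S$ and $c_j=g(S\cup\{j\})-g(S)$ for $j\in C$. If some $c_j$ is zero, add the first such $j$ to $S$ and repeat Step 1.

**Step 2:** Define a distribution $p$ on $C$ as follows.

- **(Rule A)** If row $i$ is a clause, let $p_j\propto c_j^{-\tau}$. Otherwise, if $C=N_i$, first remove from $C$ one element $h$ with $u_{ih}<d_i$. Then, whether or not an element was removed, let $p_j\propto1/c_j$.
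- **(Rule B)** Let $D=\{j\in C\mid S\cup\{j\}\text{ satisfies row }i\}$. Set $\pi_j=c_j^{-1}/\sum_{h\in D}c_h^{-1}$ for $j\in D$, and $\pi_j=0$ for $j\in C\setminus D$. Let $p_j\propto r_j/c_j$, where
$$r_j=1-\frac\eta2\max\{0,\,3-f\pi_j\}.$$

**Step 3:** Draw $j$ from $p$, add it to $S$, and go to Step 1.

A satisfied row stays satisfied, so RG treats the rows one after another. Every treated row adds a new element, so at most $\nu$ rows are treated. Each takes at most $f$ steps of at most $f$ queries. This proves the first sentence of Lemma 2.1.

The next inequality explains the choice of $\tau$.

**Lemma 3.1.** *Let $|C|\le f$, and let $c_h>0$ and $p_h\propto c_h^{-\tau}$ for $h\in C$. Fix $j\in C$, and put $Z_j=(\alpha-1)c_j$ and $Z_h=-c_h$ for $h\ne j$. Then*
$$\Phi(\lambda):=\sum_{h\in C}p_he^{\lambda Z_h}\ge e^{-K}\qquad\text{for every }\lambda>0.$$

*Proof.* Let $V=e^{-K}<1$, $y_0=(\ln t)/\alpha$ and $W=e^{(\alpha-1)y_0}$. From (1.2),
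$$V=\frac\alpha f\,t^{1-1/\alpha}=\frac\alpha fW,\qquad e^{-y_0}=\frac Wt.\tag{3.1}$$
Define $\varphi(y)=e^{(\alpha-1)y}-V$ and $\psi(y)=V-e^{-y}$. Substituting (3.1) gives
$$\varphi(y_0)=(f-1)\psi(y_0)=\frac{f-\alpha}fW>0,\qquad \frac{y_0\varphi'(y_0)}{\varphi(y_0)}=\frac{y_0\psi'(y_0)}{\psi(y_0)}=\tau.$$

With $z=(\alpha-1)y$, the function
$$\frac{\varphi(y)}{y\varphi'(y)}=\frac{1-V}z+V\,\frac{1-e^{-z}}z$$
is positive and decreasing for $y>0$. Hence $y\varphi'/\varphi$ is increasing, and $\varphi(y)/y^\tau$ has its minimum at $y_0$. Similarly,
$$\frac{\psi(y)}{y\psi'(y)}=V\,\frac{e^y-1}y-\frac{1-V}y$$
is increasing. Hence $y\psi'/\psi$ is decreasing on the interval where $\psi>0$, and $\psi(y)/y^\tau$ has its maximum at $y_0$. With $B=\psi(y_0)/y_0^\tau$, we obtain
$$\varphi(y)\ge(f-1)By^\tau,\qquad\psi(y)\le By^\tau\qquad(y>0).$$
It follows that
$$\Big(\sum_{h\in C}c_h^{-\tau}\Big)(\Phi(\lambda)-V)=c_j^{-\tau}\varphi(\lambda c_j)-\sum_{h\ne j}c_h^{-\tau}\psi(\lambda c_h)\ge B\lambda^\tau(f-|C|)\ge0.\qquad\square$$

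To construct $Q$, we replace $p$ in each step by a distribution $q$. Write $\ell_h=q_h/p_h$ and
$$F(x)=x^{1+\gamma}-1-(1+\gamma)(x-1).$$
Then $\sum_hp_h\ell_h^{1+\gamma}=1+\sum_hp_hF(\ell_h)$. Also $F(1)=F'(1)=0$ and $F''(x)=\gamma(1+\gamma)x^{\gamma-1}$. We want $q$ to satisfy
$$\sum_{h\in C}q_hc_h\le\alpha\sum_{h\in C\cap S^*}q_hc_h.\tag{3.2}$$

**Lemma 3.2.** *Consider Step 2 under Rule A. If the row is not a clause, then $q=p$ satisfies (3.2). If it is a clause, there is a distribution $q$ that satisfies (3.2) with an additive error of at most $\alpha\,OPT/\Gamma$, and*
$$\sum_hp_h\ell_h^{1+\gamma}\le1+\gamma\kappa.$$

*Proof.* Suppose that the row is not a clause. Then $|C|\le f-1\le\alpha$. The set $S^*$ meets $C$, because a removed element cannot satisfy the row alone. All products $p_hc_h$ are equal, so (3.2) holds.

Suppose now that the row is a clause, and let $c_{\min}=\min_{h\in C}c_h$. If $c_{\min}\ge OPT/\Gamma$, choose $j\in C\cap S^*$, and note that $c_j\le g(\{j\})\le OPT$. Otherwise choose $j$ with $c_j=c_{\min}$. In both cases $c_j\le\Gamma c_{\min}$, and the claim about (3.2) follows once we have
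$$\sum_hq_hc_h\le\alpha q_jc_j.$$
In the notation of Lemma 3.1, this says that $\sum_hq_hZ_h\ge0$.

If $\sum_hp_hZ_h\ge0$, take $q=p$. Otherwise $\Phi'(0)<0$, and $\Phi$ has a minimizer $\lambda>0$ because $Z_j>0$. Set $q_h=p_he^{\lambda Z_h}/\Phi(\lambda)$. Then $\sum_hq_hZ_h=0$, and Lemma 3.1 gives
$$\sum_hq_h\ln\ell_h=-\ln\Phi(\lambda)\le K.\tag{3.3}$$

We next show that $\ell_h\le R$ for all $h$. Let $z=(\alpha-1)\lambda c_j$. Since $\Phi(\lambda)\ge e^{-K}\ge1/f$, we have $\ell_h\le fe^z$. The equation $\Phi'(\lambda)=0$ reads
$$(\alpha-1)c_j^{1-\tau}e^z=\sum_{h\ne j}c_h^{1-\tau}e^{-\lambda c_h}.$$
So some $h\ne j$ satisfies $e^z\le t(c_h/c_j)^{1-\tau}e^{-\lambda c_h}$. If $c_h\le c_j$, this gives $e^z\le t\,\Gamma^{|\tau-1|}$. If $c_h>c_j$, then $\tau>0$ gives
$$e^z\le t\,\frac{\lambda c_he^{-\lambda c_h}}{\lambda c_j}\le\frac{f-1}z,$$
and so $e^z\le1+ze^z\le f$. In both cases $fe^z\le R$.

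Finally, let $G(x)=x\ln x-x+1$. Then $G(1)=G'(1)=0$, and $F''\le\gamma(1+\gamma)R^\gamma G''$ on $(0,R]$. Hence $F\le\gamma(1+\gamma)R^\gamma G$ on this interval. By (3.3), $\sum_hp_hG(\ell_h)\le K$, and therefore $\sum_hp_hF(\ell_h)\le\gamma\kappa$. □

Under Rule B, many steps in one row may need a change of distribution. We charge each change to the probability that the step finishes the row.

**Lemma 3.3.** *Consider Step 2 under Rule B. There is a distribution $q$ that satisfies (3.2), has $\ell_h\le1$ for $h\notin D$, and satisfies*
$$\sum_hp_h\ell_h^{1+\gamma}\le1+\gamma\kappa\,p(D).$$

*Proof.* Since $\eta\le1/3$, we have $1/2\le1-3\eta/2\le r_h\le1$. Moreover,
$$\sum_{h\in C}r_h\le\sum_{h\in C}\Big(1-\frac{3\eta}2+\frac{\eta f\pi_h}2\Big)\le f(1-\eta)=\alpha.$$
If $|C\cap S^*|\ge2$, then $r(C\cap S^*)\ge1$. Since $p_hc_h\propto r_h$, the choice $q=p$ works.

Otherwise $C\cap S^*=\{j\}$, and $j\in D$ because $S\cup S^*$ is feasible. Obtain $q$ from $p$ by multiplying $p_j$ by
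$$\omega=\frac{\alpha-r_j}{(\alpha-1)r_j}\in[1,\theta]$$
and normalizing. Then (3.2) holds, because
$$\omega r_j+\sum_{h\ne j}r_h\le\omega r_j+\alpha-r_j=\alpha\omega r_j.$$
Also $\ell_h\le1$ for $h\ne j$, and $\ell_h\ge1/\theta$ for all $h$. We have
$$\omega-1\le\theta(1-r_j),\qquad \frac{p_j}{p(D)}=\frac{r_j\pi_j}{\sum_{h\in D}r_h\pi_h}\le\theta\pi_j,\qquad(1-r_j)^2\pi_j\le\frac{\eta^2}f.$$
The last bound uses $x(3-x)^2\le4$ on $[0,3]$. Consequently,
$$\sum_hp_h(\ell_h-1)^2=\frac{(\omega-1)^2p_j(1-p_j)}{(1+(\omega-1)p_j)^2}\le\theta^3\,\frac{\eta^2}f\,p(D).$$
For $x\ge1/\theta$ we have $F''(x)\le\gamma(1+\gamma)\theta$, so $F(x)\le\frac12\gamma(1+\gamma)\theta(x-1)^2$. This gives $\sum_hp_hF(\ell_h)\le\gamma\kappa\,p(D)$. □

*Proof of Lemma 2.1.* Let $Q$ be the distribution of the run when every $p$ is replaced by the $q$ of Lemma 3.2 or Lemma 3.3. Steps with a zero marginal cost are unchanged. The density $L$ is the product of the factors $\ell_h$ along the run.

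(a) In any run, $g(S)$ is the sum of the marginal costs of the chosen elements. By submodularity, the marginal cost of a chosen element of $S^*$ is at most its marginal cost with respect to the previously chosen elements of $S^*$. So the marginal costs of these elements add up to at most $g(S\cap S^*)\le OPT$. Sum (3.2) over the steps and take expectations. The error term of Lemma 3.2 occurs at most once per treated row, so
$$\mathbb E_Q[g(S)]\le\alpha\,OPT+\frac{\nu\alpha}\Gamma OPT\le\Big(\alpha+\frac1{2\nu}\Big)OPT.$$

(b) Consider any state in which a row is being treated. Let $L'$ be the product of the factors $\ell_h$ from this state until the row is satisfied. We claim that the conditional expectation of $(L')^{1+\gamma}$ under $P$ is at most $1+\gamma\kappa$.

Under Rule A, this is Lemma 3.2, since a clause takes one step and $L'=1$ for other rows. Under Rule B, use induction on $|N_i\setminus S|$. A step with zero marginal cost contributes the factor $1$. For any other step, the induction hypothesis and Lemma 3.3 bound the expectation by
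$$\sum_{h\in D}p_h\ell_h^{1+\gamma}+(1+\gamma\kappa)\sum_{h\notin D}p_h\ell_h^{1+\gamma}\le1+\gamma\kappa\,p(D)+\gamma\kappa(1-p(D))=1+\gamma\kappa.$$

Let $a\le\nu$ be the number of treated rows. Applying the claim row by row gives $\mathbb E_P[L^{1+\gamma}(1+\gamma\kappa)^{-a}]\le1$. Hence $\mathbb E_P[L^{1+\gamma}]\le(1+\gamma\kappa)^\nu\le e^{\gamma\nu\kappa}$. □

## 4 A Deterministic Algorithm

In this section we run a primal–dual algorithm, discard part of its dual vector, and restart it from what is left. Let
$$\Pi=\{w\in\mathbb R^N_{\ge0}\mid w(X)\le g(X)\text{ for all }X\subseteq N\}.$$
For $w\in\Pi$, call $X$ *tight* if $w(X)=g(X)$. By submodularity, tight sets are closed under union. Let $S(w)$ be the largest one. The following is the primal–dual method of Iwata and Nagano (2009), applied to the clauses implied by the rows and given an arbitrary starting vector.

**Algorithm PD**

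**Input:** An instance of SCIP and a vector $z\in\Pi$.

**Step 0:** Set $w=z$. For each $i\in M$, set $w^i=0\in\mathbb R^N$ and $Y_i=0$.

**Step 1:** If $S(w)$ is feasible, output it and stop. Otherwise let $i$ be the first violated row and set $C=N_i\setminus S(w)$.

**Step 2:** Find the largest $y$ with $w+y\mathbf 1_C\in\Pi$. Add $y\mathbf 1_C$ to $w$ and to $w^i$, add $y$ to $Y_i$, and go to Step 1.

After Step 2, the old set $S(w)$ is still tight, and so is some set that meets $C$. Thus $S(w)$ grows strictly, and there are at most $n$ iterations. As in Iwata and Nagano (2009), both $S(w)$ and $y$ can be computed in polynomial time by submodular function minimization.

**Lemma 4.1.** *Let $S$ be the output of PD and let $Y=\sum_iY_i$. Then:*

*(a) For each $i$, $w^i(N)\le fY_i$, and some $j\in S^*\cap N_i$ has $w^i_j=Y_i$.*

*(b)* $g(S)\le z(N)+fY\le f\cdot OPT-\big(fz(S^*)-z(N)\big)$.

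*Proof.* Part (a) is clear if row $i$ is never treated. Otherwise, the sets $C$ used for row $i$ are nested and have at most $f$ elements. The last of them contains an element of $S^*$, which therefore lies in all of them. This proves (a).

For the final vector $w$, we have $g(S)=w(S)\le w(N)\le z(N)+fY$. By (a), we also have $z(S^*)+Y\le w(S^*)\le OPT$. These two inequalities give (b). □

It remains to find $z$ for which $fz(S^*)-z(N)$ is large, without knowing $S^*$. For any $r$, one can construct in polynomial time a list of $O(r^2)$ vectors in $\{-1,1\}^r$ such that the coordinates of a uniformly random member are unbiased and four-wise independent (Alon et al. 1986).

**The deterministic algorithm**

**Input:** An instance of SCIP and a positive integer $k$.

**Step 0:** Execute PD with $z=0$, and keep its data $w^i$ and $Y_i$. At most $\nu$ rows have $Y_i>0$. Divide them into blocks $M_1,\dots,M_k$, each of size at most $s=\lceil\nu/k\rceil$.

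**Step 1:** Construct a four-wise independent list $\Sigma$ of sign vectors indexed by the pairs $(i,j)$ with $Y_i>0$ and $j\in N_i$.

**Step 2:** For every $\sigma\in\Sigma$ and $\varepsilon\in\{-1,1\}^k$, execute PD with
$$z_j=\sum_{b=1}^k\ \sum_{i\in M_b:\,j\in N_i}\frac{1+\varepsilon_b\sigma_{ij}}2\,w^i_j\qquad(j\in N).$$

**Step 3:** Output the cheapest set found in Steps 0 and 2.

Each $z$ in Step 2 belongs to $\Pi$, because $0\le z\le\sum_iw^i$.

**Theorem 4.2.** *The deterministic algorithm executes PD $O(2^kf^2\nu^2)$ times and has approximation ratio at most*
$$f-\frac{f-1}{1+\sqrt{12\lceil\nu/k\rceil}}.$$
*For $k=\lceil\log_2(2\nu)\rceil$, it runs in polynomial time and has ratio $f-\Omega(f\sqrt{\ln\nu/\nu})$.*

*Proof.* The number of executions is clear. Let $w^i$, $Y_i$ and $Y$ refer to Step 0, and define
$$v_{ij}=\big(f\cdot\mathbf 1[j\in S^*]-1\big)w^i_j,\qquad X_b=\sum_{i\in M_b}\sum_{j\in N_i}\sigma_{ij}v_{ij}.$$
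By Lemma 4.1(a), $\sum_jv_{ij}\ge0$ for each $i$. Hence
$$fz(S^*)-z(N)\ge\frac12\sum_b\varepsilon_bX_b.\tag{4.1}$$

We apply the fourth moment method of Berger (1997). For $\sigma$ uniform in $\Sigma$, four-wise independence gives $\mathbb EX_b^2=\sum_{i\in M_b}\sum_jv_{ij}^2$ and $\mathbb EX_b^4\le3(\mathbb EX_b^2)^2$. Hölder's inequality $\mathbb EX_b^2\le(\mathbb E|X_b|)^{2/3}(\mathbb EX_b^4)^{1/3}$ then gives $\mathbb E|X_b|\ge\sqrt{\mathbb EX_b^2/3}$. By Lemma 4.1(a), each row has an entry $v_{ij}=(f-1)Y_i$. Therefore
$$\mathbb E|X_b|\ge\frac{f-1}{\sqrt3}\Big(\sum_{i\in M_b}Y_i^2\Big)^{1/2}\ge\frac{f-1}{\sqrt{3s}}\sum_{i\in M_b}Y_i.$$
So some $\sigma$ has $\sum_b|X_b|\ge(f-1)Y/\sqrt{3s}$. For this $\sigma$, choose $\varepsilon$ with $\varepsilon_bX_b=|X_b|$ for all $b$.

Let $A$ be the cost of the final output. Lemma 4.1(b), applied to Step 0 and to this choice in (4.1), gives
$$A\le fY,\qquad A\le f\cdot OPT-\frac{(f-1)Y}{\sqrt{12s}}.$$
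Eliminating $Y$, we obtain
$$A\le\Big(f-\frac{f(f-1)}{f\sqrt{12s}+f-1}\Big)OPT\le\Big(f-\frac{f-1}{1+\sqrt{12s}}\Big)OPT.\qquad\square$$

## 5 Lower Bound and the Optimal Ratio

The lower bound hides a cheap solution inside a truncated cardinality function. This construction is known; see Svitkina and Fleischer (2011), Goel et al. (2009) and Iwata and Nagano (2009). We need its exact exponent, so we give the proof.

**Theorem 5.1.** *Let $1<\alpha<f$. Suppose that a randomized algorithm makes at most $T$ queries and has ratio smaller than $\alpha$ on all instances consisting of $m$ disjoint clauses of size $f$. Then $T+1\ge\frac12e^{mK(\alpha)}$.*

*Proof.* Form a set $H$ by choosing one element from each clause, uniformly and independently. Let $\beta=m/\alpha$, and define
$$g_0(S)=\min\{m,|S|\},\qquad g_H(S)=\min\big\{m,\ |S\setminus H|+\min\{|S\cap H|,\beta\}\big\}.$$
Both functions are non-decreasing and submodular, since sums and truncations preserve this class. Call $S$ *revealing* if $g_H(S)\ne g_0(S)$. This requires $|S\cap H|>\beta$ and $|S\setminus H|<m-\beta$.

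Fix $S$, and choose a set $S'$ of size $m$ that contains $S$ or is contained in $S$. In both cases, $S$ can be revealing only if $|S'\cap H|>\beta$. The variable $|S'\cap H|$ is a sum of $m$ independent indicators with average mean $1/f$. Markov's inequality, the AM–GM inequality and (3.1) give
$$\Pr[S\text{ is revealing}]\le t^{-\beta}\,\mathbb E\big[t^{|S'\cap H|}\big]\le t^{-m/\alpha}\Big(1+\frac{t-1}f\Big)^m=e^{-mK},$$
where we used $f-1+t=\alpha t$.

The set $H$ is feasible and $g_H(H)=\beta$. So a successful output for $g_H$ costs less than $m$. Every feasible set has $g_0$-value $m$, so such an output is revealing.

Fix the random choices of the algorithm and execute it on $g_0$. Its queries and its output form at most $T+1$ sets that do not depend on $H$. If none is revealing, the algorithm behaves identically on $g_H$ and fails. Its success probability, averaged over $H$, is thus at most $(T+1)e^{-mK}$. This must be at least $1/2$. □

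Let $\rho(f,m,T)$ be the infimum of the ratios of randomized algorithms that make at most $T$ queries, on instances of SCIP with $m$ rows and at most $f$ non-zero entries per row.

**Theorem 5.2.** *Let $f=f(m)\ge2$ and $T=T(m)$ satisfy $\ln(fm)=o(\ln T)$ and $\ln T=o(m/f)$ as $m\to\infty$. Then*
$$\rho(f,m,T)=f-(1+o(1))\,f\sqrt{\frac{2(f-1)\ln T}m}.$$
*The main algorithm attains this ratio in time $T$ times a polynomial in the input size.*

*Proof.* On $(1,f]$, the function $K$ decreases continuously from $\ln f$ to $0$. For fixed $b>0$ and large $m$, define $\alpha_b$ by $mK(\alpha_b)=b\ln T$. Since $K(\alpha_b)=o(1/f)$, (1.3) shows that $\eta\to0$ and
$$f-\alpha_b=(1+o(1))\,f\sqrt{2b(f-1)\ln T/m}.\tag{5.1}$$

Fix $\delta\in(0,1/3)$. For large $m$ we have $T+1<\frac12T^{1+\delta}$, so Theorem 5.1 gives $\rho\ge\alpha_{1+\delta}$.

For the upper bound, take $\alpha=\alpha_{1-3\delta}$ and $\nu=m$. By passing to subsequences, we may assume that $f$ is constant or tends to infinity. If $f$ is constant, then $\alpha\to f$, so Theorem 2.3 applies for large $m$. If $f\to\infty$, then $\theta\to1$, and we apply Theorem 2.4 with $\gamma=\delta$. In both cases, for large $m$, the number of queries is at most
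$$f^2mJ\le(fm)^{O(1)}T^{1-\delta}\le T.$$
Hence $\rho\le\alpha_{1-3\delta}+1/m$. The term $1/m$ is negligible compared with (5.1). Letting $\delta\to0$ completes the proof. □

In the last result, a polynomial-time saving of $\Theta(s)$ has the following meaning. Some polynomial-time algorithm saves $\Omega(s)$. Every randomized algorithm with polynomially many queries saves $O(s)$, with a constant that depends on the polynomial.

**Corollary 5.3.** *The following statements hold in the value oracle model.*

*(i) Fix $f$ and $\alpha\in(f-1,f)$. The least number of queries of a randomized $\alpha$-approximation algorithm for SCIP is $e^{(1+o(1))mK(\alpha)}$. If all rows are clauses, the same holds for every fixed $\alpha\in(1,f)$.*

*(ii) For $2\le f\le m/\ln m$, the randomized polynomial-time saving for SCIP is $\Theta(f\sqrt{f\ln m/m})$.*

*(iii) For submodular vertex cover on $n$ vertices, the polynomial-time saving is $\Theta(\sqrt{\ln n/n})$, and a deterministic algorithm attains it.*

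*Proof.* For (i), apply Theorem 2.3 with $\alpha-1/m$ and arbitrarily small $\delta$, apply Theorem 5.1 with $\alpha+1/m$, and use the continuity of $K$.

By Theorem 5.1 and (1.3), the saving of an algorithm with $T$ queries is at most $f\sqrt{2f\ln(2T+2)/m}$. Together with Theorem 2.4, this proves (ii).

For $f=2$, the instances of Theorem 5.1 are graphs that consist of $m=\lfloor n/2\rfloor$ disjoint edges. The same bound and Theorem 4.2 with $\nu=n$ prove (iii). □

## References

[1] N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* 7 (1986) 567–583.

[2] B. Berger, The fourth moment method, *SIAM J. Comput.* 26 (1997) 1188–1207.

[3] R.D. Carr, L. Fleischer, V.J. Leung and C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: *Proceedings of SODA*, 2000, pp. 106–115.

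[4] C. Chekuri and K. Quanrud, On approximating (sparse) covering integer programs, in: *Proceedings of SODA*, 2019; arXiv:1807.11538.

[5] T. Fujito, On combinatorial approximation of covering 0–1 integer programs and partial set cover, *J. Comb. Optim.* 8 (2004) 439–452.

[6] G. Goel, C. Karande, P. Tripathi and L. Wang, Approximability of combinatorial problems with multi-agent submodular cost functions, in: *Proceedings of FOCS*, 2009, pp. 755–764.

[7] E. Halperin, Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs, *SIAM J. Comput.* 31 (2002) 1608–1623.

[8] S. Iwata and K. Nagano, Submodular function minimization under covering constraints, in: *Proceedings of FOCS*, 2009, pp. 671–680.

[9] N. Kamiyama, A note on submodular function minimization with covering type linear constraints, *Algorithmica* 80 (2018) 2957–2971.

[10] G. Karakostas, A better approximation ratio for the vertex cover problem, *ACM Trans. Algorithms* 5 (2009), Article 41.

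[11] C. Koufogiannakis and N.E. Young, Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost, *Algorithmica* 66 (2013) 113–152.

[12] A. Kulik and H. Shachnai, Analysis of two-variable recurrence relations with application to parameterized approximations, in: *Proceedings of FOCS*, 2020, pp. 762–773.

[13] L. Pitt, A simple probabilistic approximation algorithm for vertex cover, Technical Report YaleU/DCS/TR-404, Yale University, 1985.

[14] Z. Svitkina and L. Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, *SIAM J. Comput.* 40 (2011) 1715–1737.

[15] Y. Takazawa, S. Mizuno and T. Kitahara, An improved approximation algorithm for the covering 0–1 integer program, *Pac. J. Optim.* 15 (2019) 195–206.
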